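# Contrastive Embedding Under a Dimension Bottleneck: An Exact Eckart–Young Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A contrastive embedding usually has fewer dimensions than the data have factors of variation. What the logarithmic (InfoNCE) loss keeps in this regime has been an open question: existing analyses give the encoder enough dimensions, restrict it to be linear, or substitute a quadratic loss. We answer it for a shared encoder with a learned bias, in the limit of many negative samples.

On arbitrary data, the $d$-th dimension adds at most $-\frac12\log(1-\lambda_d^2)$ nats, where $\lambda_d$ is the $d$-th eigenvalue of the co-occurrence operator. This bound is sharp. When the data are a nonlinear mixture of Gaussian factors, we find the exact optimum over all encoders. Every optimal encoder is linear in the most correlated factors, with no condition on the spread of the correlations, and this conclusion is stable. We also derive a downstream classification bound on arbitrary data. With two separate encoders, the optimality of linear features fails already in dimension two.

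## 1 Introduction

Choosing an embedding dimension means choosing to discard information. For principal component analysis, the Eckart–Young theorem says what is discarded and how much it costs. Embeddings of products, words and images are instead trained by contrasting positive pairs with negative samples under a logarithmic loss [1, 3, 4]. The encoder is nonlinear, so it might select a few factors of the data, superpose many, or hash them into a code.

Existing theory avoids this difficulty in one of three ways. Identifiability results assume that the embedding can represent the data exactly [6, 7]. Gaussian analyses allow a bottleneck but restrict the encoder to be linear [8, 9]. Spectral analyses allow both a bottleneck and a nonlinear encoder, but change the loss to a quadratic one [5, 10]. To our knowledge, the problem with all three features has remained open, even for Gaussian data.

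We start from the observation of Xu et al. [1] that a dimension-constrained embedding is a nonlinear projection of the pointwise mutual information, with the error measured by Kullback–Leibler divergence. They show that training computes such a projection. We determine how much it can retain and, for Gaussian factors, what it is.

Our first key result bounds the value of one embedding coordinate by the information in a Gaussian pair with the same correlation. Our second shows that the projection error cannot increase when the leading correlations of a Gaussian model are lowered to a common level. Together they give the exact optimum.

Two practical points follow. The logarithmic loss does not spend dimensions on harmonics of a dominant factor, as the quadratic loss does. Also, sharing the encoder between the two views is essential to this behavior. Our contributions are as follows.

- We prove a sharp spectral bound on the information added by each dimension, for arbitrary data (Theorem 1).
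- We find the optimal nonlinear embedding of Gaussian factors in every dimension, and prove its stability (Theorem 2).
- We give a downstream bound at finite dimension (Theorem 3), with counterexamples for linear probes and for separate encoders (Section 6).

## 2 Background and Related Work

A positive pair $(X,Y)$ has the same law as $(Y,X)$, as for two augmentations of one image or two products from one basket. Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the $L^2$ norm.

| Symbol | Meaning |
|---|---|
| $P$, $p$, $Q$ | The law of $(X,Y)$, its marginal, and the law $p\otimes p$ of negative pairs. |
| $R$ | The relatedness (pointwise mutual information) $\log(dP/dQ)$, when it exists. |
| $T$ | The self-adjoint operator $Th(x)=\mathbb E[h(Y)\mid X=x]$ on mean-zero functions in $L^2(p)$. |
| $f$, $a$ | An encoder in $L^2(p;\mathbb R^d)$ and a bias in $L^1(p)$. |
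| $J(t)$ | $-\frac12\log(1-t^2)$, with $J(1)=\infty$. Note that $J'(t)=t/(1-t^2)$ and $J''\ge1$. |

*Table 1: Notation.*

The eigenvalues of $T$, truncated at zero, are
$$\lambda_i=\max\Big\{0,\ \sup_{\dim \mathcal V=i}\ \min_{h\in \mathcal V,\ \|h\|=1}\langle h,Th\rangle\Big\},$$
where $\lambda_i=0$ if no such subspace exists.

An embedding $(f,a)$ defines a score, a normalizer and a *gain*:
$$\theta(x,y)=\langle f(x),f(y)\rangle+a(x)+a(y),\qquad Z(f,a)=\mathbb E_Qe^{\theta},\qquad G(f,a)=\mathbb E_P\theta-\log Z(f,a).$$
Let $G_d$ be the supremum of the gain in dimension $d$. Jensen's inequality gives $G_0=0$. We call $(f,a)$ *$\varepsilon$-optimal* if $G_d<\infty$ and $G(f,a)\ge G_d-\varepsilon$.

With $b=a+|f|^2/2$, the score also reads
$$\theta(x,y)=-\tfrac12|f(x)-f(y)|^2+b(x)+b(y).\tag{1}$$
We may therefore center and rotate $f$ without changing $\theta$.

The fitted law $q_{f,a}=e^\theta Q/Z$ is the sufficient dimension reduction model of Globerson and Tishby [2], with shared features. If $I(X;Y)<\infty$, then
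$$I(X;Y)-G(f,a)=D_{KL}(P\,\|\,q_{f,a}).\tag{2}$$
This is the projection identity of [1, 2].

Two common training objectives reduce to $G$. With infinitely many negatives [14], InfoNCE for a score $s$ maximizes
$$N(s)=\mathbb E_Ps-\mathbb E_{X\sim p}\log\mathbb E_{Y\sim p}e^{s(X,Y)}.$$
Negative sampling with $k$ negatives and sigmoid $\sigma$ minimizes
$$\ell_k(\theta)=-\mathbb E_P\log\sigma(\theta-\log k)-k\,\mathbb E_Q\log\sigma(\log k-\theta).$$

**Claim 1.** *(i) Let $s(x,y)=\langle f(x),f(y)\rangle+a(y)$. Then $N(s)\le\sup_{a'}G(f,a')$. If $Z(f,a)<\infty$ and $q_1$ is the marginal of $q_{f,a}$, then $N(s)=G(f,a)+D_{KL}(p\,\|\,q_1)$.*

*(ii) Suppose $(f_k,a_k)$ minimizes $\ell_k$ up to $o(1)$ among $d$-dimensional embeddings with $\theta\le\frac12\log k$. Then $G(f_k,a_k)\to G_d$ as $k\to\infty$.*

All proofs are in the appendix.

Levy and Goldberg [3] identified the unconstrained optimum of negative sampling. Zimmermann et al. [6] proved recovery of latent factors in well-specified models, and Matthes et al. [7] did so with learned bias terms like ours. The closest Gaussian result is that of Baptista, Stuart and Tran [8], who solve contrastive problems over linear encoders by low-rank matrix approximation. Linear features are also optimal for the Gaussian information bottleneck [15]. That problem limits an information rate, which a bound on dimension does not do.

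HaoChen et al. [5] obtain finite-dimensional downstream guarantees by applying Eckart–Young to a quadratic loss. Results for the logarithmic loss use approximation of the full density ratio [10, 11], a restricted function class [12], or an interpretation as spectral clustering with a nonquadratic regularizer [13]. Ganea et al. [16] apply Eckart–Young to the squared error of softmax logits, which differs from the error (2).

Our proofs borrow several tools. Lemma 1 uses the Hilbert space of the kernel $e^{uv}$ [17]. Writing a symmetric normalizer as a squared kernel norm is familiar from entropic transport [18]. The conditioning in Lemma 2 is in the spirit of stochastic localization [19].

## 3 Nonlinear Projection and the Spectrum of the Data

For a least-squares projection, orthogonal coordinates contribute separately to the loss. The normalizer $Z$ couples all coordinates, so one of them could in principle be worth far more than its correlation suggests. However, a shared encoder makes $Z$ a squared norm. Cauchy–Schwarz then lets us delete a coordinate and move its square into the bias.

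**Lemma 1.** *Write $f=(f^-,f_d)$, where $f_d$ is the last coordinate and has mean zero. For every $t\in[0,1)$,*
$$G(f,a)\le G\big(f^-,\,a+\tfrac t2f_d^2\big)+J(t)+\langle f_d,Tf_d\rangle-t\|f_d\|^2 .$$

Deleting the least correlated direction gives the following bound.

**Theorem 1.** *For every exchangeable pair and every $d\ge1$,*
$$G_d\le G_{d-1}+J(\lambda_d),\qquad\text{and hence}\qquad G_d\le-\frac12\sum_{i=1}^d\log(1-\lambda_i^2).$$

No smoothness or norm bound is imposed on the encoder, and $I(X;Y)$ may be infinite. The bound on $G_d$ also covers InfoNCE with unit-norm embeddings, any temperature and no bias, since these are special cases of our scores. Isotropic Gaussian data of dimension at least $d$ attain both inequalities, by Theorem 2.

## 4 The Optimal Embedding of Gaussian Factors

**Definition 1.** Fix $1>\rho_1\ge\dots\ge\rho_n>0$. Let $S,S'\in\mathbb R^n$ be jointly Gaussian with standard marginals and cross-covariance $\mathrm{diag}(\rho)$. In the *Gaussian factor model*, $X=\varphi(S)$ and $Y=\varphi(S')$, where $\varphi$ is an arbitrary injective Borel map into a Euclidean space.

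Encoders of $X$ are exactly the functions of $S$, so we write $f(S)$. The relatedness has the form
$$R(s,s')=\sum_iJ'(\rho_i)\,s_is_i'+h(s)+h(s')\tag{3}$$
with $h$ quadratic, and $I(X;Y)=\sum_iJ(\rho_i)$. By Mehler's formula, the normalized Hermite polynomials $H_m$ are eigenfunctions of $T$ with eigenvalues $\rho^m=\prod_i\rho_i^{m_i}$. We write $\hat f_m\in\mathbb R^d$ for the Hermite coefficients of $f$.

If $\rho_d\ge\rho_1^2$, Theorem 1 already gives the optimal value. Otherwise, polynomials in $S_1$ outrank $S_d$ in the spectrum, and the bound is too large. The projection identity removes this obstacle. The error (2) is a convex functional of the residual $\theta-R$, so it cannot increase when the residual is averaged. A suitable average turns it into the residual of another $d$-dimensional embedding, for a model whose leading correlations are equal.

**Lemma 2.** *Let $d\le n$, and let $\tilde P$ be the model with correlations $\tilde\rho_i=\min(\rho_i,\rho_d)$. Put $w_i=J'(\tilde\rho_i)/J'(\rho_i)$. For every $d$-dimensional embedding $(f,a)$, there is a random $d$-dimensional embedding $(f_W,a_W)$ such that*
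$$D_{KL}(P\,\|\,q_{f,a})\ge\mathbb E_W\,D_{KL}(\tilde P\,\|\,q_{f_W,a_W})\qquad\text{and}\qquad\mathbb E_W\,\widehat{(f_W)}_m=w^{m/2}\hat f_m .$$

Let $S_{\rm top}$ consist of the factors with $\rho_i\ge\rho_d$. Let $\delta>0$ be the difference between $\rho_d$ and the largest of $\rho_d^2$ and the correlations strictly below $\rho_d$.

**Theorem 2.** *In the Gaussian factor model, for every $1\le d\le n$,*
$$G_d=\sum_{i\le d}J(\rho_i),\qquad\min_{f,a}D_{KL}(P\,\|\,q_{f,a})=-\frac12\sum_{i>d}\log(1-\rho_i^2).$$
*For every $\varepsilon$-optimal embedding there is a matrix $A$ with*
$$\mathbb E\,|f(S)-\mathbb Ef-AS_{\rm top}|^2\le C\varepsilon,\qquad\sum_{i\le d}(t_i-\rho_i)^2\le C\varepsilon .$$
*Here $t_i\in[0,1)$ are defined by writing the eigenvalues of $AA^\top$ as $J'(t_1)\ge\dots\ge J'(t_d)$, and $C$ depends only on $\rho_1,\rho_d,\delta$.*

*If $d=n$ or $\rho_d>\rho_{d+1}$, the optimal encoder is unique up to an orthogonal map and a translation. It is $f_i=\sqrt{J'(\rho_i)}\,S_i$ for $i\le d$.*

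Thus the optimal encoder inverts the unknown mixing, keeps $d$ leading factors and discards the rest. Superposition and nonlinear coding gain nothing. As in Eckart–Young, the error is a sum over the discarded factors.

**Remark 1 (Spectral alignment).** Suppose $\rho_d>\rho_{d+1}$. For small $\varepsilon$, the covariance of $f$ is at least $(\rho_d/2)I$. The alignment score of [1, 20] between the centered coordinates of $f$ and $S_1,\dots,S_d$ is therefore $d-O(\varepsilon)$.

## 5 The Downstream Bound of Contrastive Embeddings

We return to arbitrary data. Let $\chi$ assign one of finitely many labels to each item. As in [5], let $\alpha=P(\chi(X)\ne\chi(Y))$ measure how often a positive pair changes label.

We use the soft nearest-neighbor classifier. Given $x$, it draws $y$ with probability proportional to $p(y)e^{\langle f(x),f(y)\rangle+a(y)}$ and predicts $\chi(y)$. It sees $x$ only through $f(x)$. Let $\mathrm{err}$ be its error for $x\sim p$.

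**Theorem 3.** *Let $(f,a)$ be $\varepsilon$-optimal in dimension $d$, with $\varepsilon\le1$. For every labeling,*
$$\mathrm{err}\le4\alpha+8J(\lambda_{d+1})+10\varepsilon .\tag{4}$$
*If $\gamma=1-\lambda_d>0$ and $V=(4+\log(1/\gamma))/\gamma$, then also*
$$\mathrm{err}\le2\sqrt{\alpha V}\,\big(4+\log(V/\alpha)\big)+6\varepsilon,\tag{5}$$
*where the first term is zero if $\alpha=0$.*

Here $\varepsilon$ is measured against the best embedding of the same dimension, so the projection error (2) may be arbitrarily large. Neither bound depends on the number of classes. Under a spectral gap at index $d$, (5) tends to zero with $\alpha$ and $\varepsilon$. Its dependence on $\alpha$ is weaker than the linear dependence known for the quadratic loss [5], and we do not claim that it is optimal.

## 6 Examples and Counterexamples

The examples below are analytic. We report no experiments.

**Harmonics of a dominant factor.** Take $\rho=(0.9,0.5,0.3)$. Since $0.9^6>0.5$, the first six nonconstant eigenfunctions are polynomials in $S_1$. The quadratic loss selects all six before $S_2$. By Theorem 2, the logarithmic loss recovers $S_1$ and $S_2$ with two dimensions.

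**Failure of linear probes.** Take three equally frequent items. Give mass $\alpha/4$ to each of $(1,2),(2,1),(2,3),(3,2)$, and put the remaining mass on the diagonal. Give item 2 its own label.

In (1), keep the biases and the distances from $f(2)$ fixed, and move $f(1)$ and $f(3)$ to opposite sides of $f(2)$. This preserves $\mathbb E_P\theta$. It strictly decreases $Z$ unless $f(2)$ already lies on the segment between the other two points. Hence every optimal embedding has this form, and so do some $\varepsilon$-optimal embeddings for every $\varepsilon>0$. On these, any linear classifier has error at least $1/3$, however small $\alpha>0$ is and however large $d$ is. Theorem 3 therefore cannot hold for linear probes.

**Separate encoders.** Two-tower models use $s(x,y)=\langle f(x),g(y)\rangle+a(y)$. The data below are symmetric, yet allowing $f\ne g$ changes the answer.

**Claim 2.** *Consider the Gaussian factor model with all correlations equal to $\rho$.*

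*(i) If $d=1$, or if $f$ and $g$ are linear in the factors, then $N(s)\le dJ(\rho)$.*

*(ii) If $2\le j\le n$ and $25j^3(1-\rho^2)\le\rho^2$, there are encoders into $\mathbb R^2$ with zero bias and $N(s)\ge(j-1)/3$.*

As $\rho\to1$ with $n$ large, two nonlinear towers of dimension two gain $\Omega((1-\rho)^{-1/3})$ nats. Linear towers and shared encoders gain only $O(d\log\frac1{1-\rho})$. So for every fixed $d\ge2$, there are Gaussian data on which restricting two towers to be linear loses generality. In the construction, one tower hashes its input and the other abstains when the hash is unreliable.

## 7 Conclusion

Treating contrastive training as a Kullback–Leibler projection gives a sharp limit on the value of each dimension and an exact optimum for Gaussian factors. The optimality of linear features holds for a shared encoder and can fail for separate ones.

Theorems 2 and 3 concern population objectives with unnormalized embeddings and a learned bias. They reach finite negative sampling through the limit in Claim 1. The exact optimum for a fixed number of negatives, or under a unit-norm constraint, remains open.

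## A Proofs

### A.1 Proof for Claim 1

(i) Assume $N(s)>-\infty$, and put $c(x)=-\log\mathbb E_Ye^{s(x,Y)}$. Jensen's inequality gives $c(x)\le-\mathbb E_Ys(x,Y)$, so $c\in L^1(p)$.

Let $\theta'$ be the score of $(f,a')$ with $a'=(a+c)/2$. Then $e^{\theta'}$ is the geometric mean of $e^{s(x,y)+c(x)}$ and $e^{s(y,x)+c(y)}$. Both have $Q$-integral one, so $Z(f,a')\le1$ by Cauchy–Schwarz. Since $\mathbb E_P\theta'=N(s)$, we get $G(f,a')\ge N(s)$.

The stated identity follows from $dq_1/dp=\mathbb E_Ye^{\theta(\cdot,Y)}/Z$.

(ii) Define
$$\Gamma_k(\theta)=1+\log k-\ell_k(\theta)=1+\mathbb E_P\big[\theta-\log(1+e^\theta/k)\big]-k\,\mathbb E_Q\log(1+e^\theta/k).$$
Under the cap, $e^\theta/k\le\kappa:=k^{-1/2}$. Using $u/(1+u)\le\log(1+u)\le u$ and $1-u\le-\log u$, we obtain
$$1+\mathbb E_P\theta-\kappa-Z\ \le\ \Gamma_k(\theta)\ \le\ 1+\mathbb E_P\theta-\frac Z{1+\kappa}\ \le\ G(f,a)+\kappa .$$

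Take any embedding with finite gain, normalized so that $Z=1$. In (1), replace $b$ by $\min(b,\frac14\log k)$. The new score obeys the cap and has normalizer at most one. Its $P$-mean tends to $G(f,a)$ by dominated convergence. Hence the supremum of $\Gamma_k$ over capped scores has lower limit at least $G_d$. The upper inequality then gives the claim. ∎

### A.2 Proof for Lemma 1

Let $\xi\sim N(0,I_d)$ and define
$$\Psi_{f,a}(\xi)=\mathbb E_X\exp\big(a(X)+\langle\xi,f(X)\rangle-\tfrac12|f(X)|^2\big).$$
Since $\mathbb E_\xi\, e^{\langle\xi,u+v\rangle-|u|^2/2-|v|^2/2}=e^{\langle u,v\rangle}$, Tonelli's theorem gives $Z(f,a)=\mathbb E_\xi\Psi_{f,a}^2$.

Let $h_t$ be the density of $N(0,1+t)$ with respect to $N(0,1)$. Gaussian integration gives
$$\mathbb E\,h_t(\xi_d)\,e^{\xi_du-u^2/2}=e^{tu^2/2},\qquad\mathbb E\,h_t(\xi_d)^2=(1-t^2)^{-1/2}.$$
Put $a^-=a+tf_d^2/2$. The first identity shows that
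$$\mathbb E_{\xi_d}\big[h_t(\xi_d)\Psi_{f,a}(\xi)\big]=\Psi_{f^-,a^-}(\xi_1,\dots,\xi_{d-1}).$$
Apply Cauchy–Schwarz in $\xi_d$ and integrate over the other coordinates. This yields
$$Z(f^-,a^-)\le(1-t^2)^{-1/2}Z(f,a).$$
The $P$-mean of the score of $(f,a)$ exceeds that of $(f^-,a^-)$ by $\langle f_d,Tf_d\rangle-t\|f_d\|^2$. Taking logarithms proves the lemma. ∎

### A.3 Proof for Theorem 1

Assume $\lambda_d<1$ and center $f$. We can rotate $f$ so that
$$\langle f_d,Tf_d\rangle\le\lambda_d\|f_d\|^2.\tag{6}$$
Indeed, if the coordinates are linearly dependent, we can make $f_d=0$. Otherwise they span a $d$-dimensional space, and the definition of $\lambda_d$ applies.

Lemma 1 with $t=\lambda_d$ now gives $G(f,a)\le G_{d-1}+J(\lambda_d)$. The second inequality follows by induction from $G_0=0$. ∎

### A.4 Proof for Lemma 2

Put $r_i=\rho_i-w_i\tilde\rho_i$ and $c_i=1-r_i-w_i$. Since $0<w_i\le1$, we have $r_i\ge0$. Direct calculation gives
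$$c_i=\frac{(1-\rho_i)(\rho_i-\tilde\rho_i)}{\rho_i(1+\tilde\rho_i)}\ge0 .$$
Draw $(\tilde S,\tilde S')\sim\tilde P$, and independently draw three independent standard Gaussian vectors $W,U,U'$. Set
$$S_i=\sqrt{r_i}\,W_i+\sqrt{w_i}\,\tilde S_i+\sqrt{c_i}\,U_i,\qquad S_i'=\sqrt{r_i}\,W_i+\sqrt{w_i}\,\tilde S_i'+\sqrt{c_i}\,U_i' .$$
Then $(S,S')\sim P$.

Let $L=\theta(S,S')-R(S,S')$ be the residual. Because $P$ and $Q$ are mutually absolutely continuous, (2) becomes
$$D_{KL}(P\,\|\,q_{f,a})=\log\mathbb Ee^L-\mathbb EL.\tag{7}$$

Define $\bar L=\mathbb E[L\mid W,\tilde S,\tilde S']$ and $f_W(\tilde S)=\mathbb E[f(S)\mid W,\tilde S]$. We compute $\bar L$ term by term, using (3) and the independence of $U$ and $U'$.

- The term $\langle f(S),f(S')\rangle$ becomes $\langle f_W(\tilde S),f_W(\tilde S')\rangle$.
- The term $J'(\rho_i)S_iS_i'$ contributes the product $J'(\rho_i)w_i\tilde S_i\tilde S_i'=J'(\tilde\rho_i)\tilde S_i\tilde S_i'$.
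- All remaining contributions together have the form $h_W(\tilde S)+h_W(\tilde S')$.

The products in the second item are exactly those in the relatedness $\tilde R$ of $\tilde P$. Therefore $\bar L=\theta_W-\tilde R$, where $\theta_W$ is the score of $(f_W,a_W)$ for some bias $a_W$. For almost every $W$, we have $f_W\in L^2$ and $a_W\in L^1$.

Two applications of Jensen's inequality give
$$\log\mathbb Ee^L\ge\log\mathbb Ee^{\bar L}\ge\mathbb E_W\log\mathbb E[e^{\bar L}\mid W].$$
Subtract $\mathbb EL=\mathbb E\bar L$ and use (7) for $\tilde P$. This proves the inequality.

Finally, $\mathbb E_W\widehat{(f_W)}_m=\mathbb E[f(S)H_m(\tilde S)]=w^{m/2}\hat f_m$ by Mehler's formula. ∎

### A.5 Proof for Theorem 2

Put $G^*=\sum_{i\le d}J(\rho_i)$. By (3), the relatedness of the first $d$ factors is a score with encoder $f_i=\sqrt{J'(\rho_i)}S_i$. Its gain is $G^*$.

*Step 1: a quadratic bound.* Let $\mathcal M$ contain all multi-indices except zero and the unit indices of $S_{\rm top}$. Decompose a centered encoder as
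$$f=AS_{\rm top}+g,\qquad g=\sum_{m\in\mathcal M}\hat f_mH_m .$$
Rotate it so that $AA^\top=\mathrm{diag}(v_1,\dots,v_d)$ with $v_1\ge\dots\ge v_d$.

We use the following trace inequality [21]. For symmetric matrices $B$ and $B'$, $\mathrm{tr}(BB')$ is at most the inner product of their decreasingly ordered eigenvalues. Equality requires a common eigenbasis that orders both. In our case it gives
$$\mathrm{tr}\big(\mathrm{diag}(\rho_{\rm top})A^\top A\big)\le\sum_{i\le d}\rho_iv_i .$$
Delete all $d$ coordinates by Lemma 1, with parameters $\tau_i\in[0,1)$. Since $G_0=0$ and $T$ is diagonal in the Hermite basis,
$$G(f,a)\le\sum_{i\le d}\big[J(\tau_i)+(\rho_i-\tau_i)v_i\big]+\sum_{m\in\mathcal M}\big(\rho^m-\min_i\tau_i\big)|\hat f_m|^2.\tag{8}$$

*Step 2: the optimal value.* The model $\tilde P$ has the same set $\mathcal M$, and $\tilde\rho^m\le\rho_d-\delta$ for $m\in\mathcal M$. Apply (8) in that model with all $\tau_i=\rho_d$. By (2), every embedding satisfies
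$$D_{KL}(\tilde P\,\|\,q_{f,a})\ge\sum_{i>d}J(\rho_i)+\delta\sum_{m\in\mathcal M}|\hat f_m|^2 .$$
Apply this to $(f_W,a_W)$ from Lemma 2. Jensen's inequality gives $\mathbb E_W|\widehat{(f_W)}_m|^2\ge w^m|\hat f_m|^2$. In the original model we therefore have
$$G(f,a)\le G^*-\delta\sum_{m\in\mathcal M}w^m|\hat f_m|^2.\tag{9}$$
This proves $G_d=G^*$.

*Step 3: stability.* Let $(f,a)$ be $\varepsilon$-optimal, and put $\mathcal M_0=\{m\in\mathcal M:\rho^m>\rho_d/2\}$. Each $m\in\mathcal M_0$ has total degree at most $K=\log(2/\rho_d)/\log(1/\rho_1)$. Hence $w^m\ge w_1^K$ on $\mathcal M_0$, and (9) gives
$$\sum_{m\in\mathcal M_0}|\hat f_m|^2\le\frac{\varepsilon}{\delta w_1^K}.$$
Next, (8) with $\tau_i=\rho_i$ gives $\sum_{m\in\mathcal M}(\rho_d-\rho^m)|\hat f_m|^2\le\varepsilon$. The coefficient $\rho_d-\rho^m$ is at least $\rho_d/2$ outside $\mathcal M_0$, and at least $\rho_d/2-1$ on it. Thus
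$$\frac{\rho_d}2\|g\|^2\le\varepsilon+\frac{\varepsilon}{\delta w_1^K},$$
which is the first estimate.

For the second, use (8) with $\tau_i=t_i$, so that $v_i=J'(t_i)$. Since $J''\ge1$,
$$J(t_i)+(\rho_i-t_i)J'(t_i)\le J(\rho_i)-\tfrac12(\rho_i-t_i)^2 .$$
It follows that $\frac12\sum_i(\rho_i-t_i)^2\le\varepsilon+\|g\|^2$.

*Step 4: uniqueness.* If $\varepsilon=0$, then $g=0$ and $v_i=J'(\rho_i)$, and the trace inequality must be an equality. When $S_{\rm top}$ has exactly $d$ coordinates, this forces $A^\top A=\mathrm{diag}(J'(\rho_1),\dots,J'(\rho_d))$. That determines $A$ up to an orthogonal map. ∎

### A.6 Proof for Theorem 3

Normalize so that $Z=1$. Write $q=q_{f,a}$ and $\beta=q(\chi(X)\ne\chi(Y))$.

Claim 1 gives $D_{KL}(p\,\|\,q_1)\le\varepsilon$, and hence $\int(\sqrt{dp}-\sqrt{dq_1})^2\le\varepsilon$. The quantities $\mathrm{err}$ and $\beta$ are the means of the same $[0,1]$-valued function under $p$ and $q_1$. The triangle inequality in $L^2$ therefore gives
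$$\mathrm{err}\le(\sqrt\beta+\sqrt\varepsilon)^2\le2\beta+2\varepsilon.\tag{10}$$

Give each class an independent random sign. The resulting binary labeling $\zeta$ has disagreement probabilities $\alpha_\zeta$ under $P$ and $\beta_\zeta$ under $q$. Their means are $\alpha/2$ and $\beta/2$.

*Proof of (4).* The score $\theta-\mathbf 1\{\zeta(x)\ne\zeta(y)\}$ is obtained by appending the coordinate $\zeta/\sqrt2$ and shifting the bias. Its gain exceeds $G(f,a)$ by
$$-\alpha_\zeta-\log\big(1-(1-e^{-1})\beta_\zeta\big)\ge(1-e^{-1})\beta_\zeta-\alpha_\zeta .$$
By Theorem 1, this excess is at most $\varepsilon+J(\lambda_{d+1})$. Averaging over signs gives $\beta\le2\alpha+4\varepsilon+4J(\lambda_{d+1})$. Now use (10).

*Proof of (5).* Center and rotate $f$ so that (6) holds, and put $v=\|f_d\|^2$. Lemma 1 with $t=1-\gamma/2$, together with $G_{d-1}\le G_d$, gives
$$\frac{\gamma v}2\le\varepsilon+J(1-\gamma/2)\le1+\frac12\log\frac4{3\gamma}.$$
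In particular, $v+1\le V$.

We separate the two signs along this low-variance direction. Fix $\eta\in(0,1)$ and a real $u$ with $u^2=(4/\eta)\log(1/\eta)$. In (1), replace $f$ by $f+ue_d\mathbf 1\{\zeta=1\}$ and $b$ by $b-\eta f_d^2$. Choose the sign of $u$ so that the term linear in $u$ does not decrease $\mathbb E_P\theta$. Then $\mathbb E_P\theta$ decreases by at most $2\eta v+\alpha_\zeta u^2/2$.

To bound the new normalizer $Z'$, put $\omega(z)=(2/\pi)^{d/4}e^{-|z|^2}$. For $y,y'\in\mathbb R^d$, the product $\omega(z-y)\omega(z-y')$ equals $e^{-|y-y'|^2/2}$ times the density of $N(\frac{y+y'}2,\frac14I)$ at $z$. Define
$$\psi_\pm(z)=\mathbb E_X\big[\mathbf 1\{\zeta(X)=\pm1\}\,e^{b(X)-\eta f_d(X)^2}\,\omega(z-f(X))\big].$$
Then
$$Z'=\int\big(\psi_+(z-ue_d)+\psi_-(z)\big)^2dz,\qquad\int(\psi_+^2+\psi_-^2)\,dz\le1-\beta_\zeta .$$

If $z_d\sim N(\mu,\frac14)$, then $\mathbb Ee^{\eta z_d^2}\le\sqrt2\,e^{2\eta\mu^2}$. For $\mu=(f_d(X)+f_d(Y))/2$, we have $2\mu^2\le f_d(X)^2+f_d(Y)^2$. Integrating against $q$ gives
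$$\int e^{\eta z_d^2}(\psi_++\psi_-)^2dz\le\sqrt2 .$$
Since $(z_d-u)^2+z_d^2\ge u^2/2$, the cross term satisfies
$$2\int\psi_+(z-ue_d)\,\psi_-(z)\,dz\le e^{-\eta u^2/4}\int e^{\eta z_d^2}(\psi_+^2+\psi_-^2)\,dz\le\sqrt2\,\eta .$$
Hence $\log Z'\le Z'-1\le-\beta_\zeta+\sqrt2\,\eta$.

The new embedding still has dimension $d$, so its gain exceeds the old one by at most $\varepsilon$. Therefore
$$\beta_\zeta\le\varepsilon+2\eta v+\sqrt2\,\eta+\alpha_\zeta u^2/2 .$$
Averaging over signs gives $\beta\le2\varepsilon+4\eta V+(2\alpha/\eta)\log(1/\eta)$. Take $\eta=\sqrt{\alpha/V}$, or let $\eta\to0$ if $\alpha=0$, and use (10). ∎

### A.7 Proof for Claim 2

(i) By Jensen's inequality, replacing $a$ by $\mathbb E[a\mid g]$ does not decrease $N(s)$. The score then depends only on $f(S)$ and $g(S')$. Nonnegativity of the KL divergence gives $N(s)\le I(f(S);g(S'))$. For linear encoders this is at most $I(f(S);S')\le dJ(\rho)$.

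For $d=1$, let $f^*$ and $g^*$ be the nondecreasing functions of one standard Gaussian that have the laws of $f$ and $g$. Borell's rearrangement inequality [22] states that
$$\mathbb E\,f(S)g(S')\le\mathbb E\,f^*(S_1)g^*(S_1').$$
Keep the bias as the same function of the value of $g$. The other terms of $N(s)$ depend only on the two laws, so they are unchanged. Hence $N(s)\le I(S_1;S_1')=J(\rho)$.

(ii) Let $B=2^j$. The encoder $g$ maps the $B$ sign patterns of the first $j$ factors to equally spaced points on the unit circle. Distinct points have inner product at most $1-8/B^2$. Put
$$M=\frac{B^2\log B}8,\qquad\tau=\frac{3\sqrt{j(1-\rho^2)}}\rho\le\frac3{5j}.$$
Call $S$ *deep* if $|S_i|\ge\tau$ for all $i\le j$. This event has probability at least $1-j\tau\sqrt{2/\pi}\ge\frac12$. Set $f(S)=Mg(S)$ if $S$ is deep, and $f(S)=0$ otherwise. Inputs that are not deep contribute zero to $N(s)$.

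Fix a deep input. A negative sample has the same sign pattern with probability $1/B$, so
$$\mathbb E_{Y\sim p}\,e^{s-M}\le\frac1B+e^{-8M/B^2}=\frac2B .$$
The positive partner has a different pattern with probability at most $je^{-\rho^2\tau^2/(2(1-\rho^2))}=je^{-9j/2}$. Its expected score is therefore at least $M-2Mje^{-9j/2}\ge M-0.01$.

Each deep input thus contributes at least $\log(B/2)-0.01$, and
$$N(s)\ge\tfrac12\big((j-1)\log2-0.01\big)\ge\frac{j-1}3 .\qquad∎$$
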